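\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\begin{document}

\title{Rate-optimal estimation of overdispersion in clustered multinomial data
with arbitrary cluster sizes and cell probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intracluster correlation coefficient of clustered multinomial data is known
to be consistently estimable when only two moments are specified. This paper
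determines how accurately it can be estimated. The local minimax error is found,
up to absolute constants, for every number of clusters, list of cluster sizes,
probability vector and value of the coefficient. One estimator without tuning
parameters attains this error, and it comes with a finite-sample confidence
interval whose length has the optimal order. Neither Brier's estimator nor the
Weir and Hill estimator attains the optimal rate.
\end{abstract}

\section{Introduction\label{sec1}}

Categorical responses from the same cluster tend to resemble each other, so that
the cell counts vary more than multinomial sampling allows. The usual corrections
to tests and standard errors depend on an estimate of the intracluster correlation
coefficient. In applications such as allele counts, the clusters differ in size
and many cells are nearly empty. A limit theorem for a fixed probability vector
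then says little about the error of the estimate.

Consider $N$ independent clusters with nonrandom sizes $n_1\geq\dots\geq n_N\geq2$,
whose units are classified into $M\geq2$ categories. Let
$\bY^{(\ell)}=(Y_1^{(\ell)},\dots,Y_M^{(\ell)})^T$ be the vector of counts in the
$\ell$-th cluster, so that $\sum_rY_r^{(\ell)}=n_\ell$. The only further assumption is
\begin{equation}
\E[\bY^{(\ell)}]=n_\ell\bp,\qquad
\mathrm{Var}[\bY^{(\ell)}]=\vartheta_{n_\ell}n_\ell\bS_{\bp},\qquad
\vartheta_n=1+(n-1)\rho^2. \label{mom}
\end{equation}
Here $\bp=(p_1,\dots,p_M)^T$ is an unknown probability vector with positive entries,
$\bS_{\bp}=\mathrm{diag}(\bp)-\bp\bp^T$, $\vartheta_n$ is the design effect and
$\rho^2\in[0,1]$ is the intracluster correlation coefficient. We write
\[
\gamma=\rho^2,\qquad Z_r^{(\ell)}=Y_r^{(\ell)}/n_\ell,\qquad
v_r=p_r(1-p_r),\qquad h=\sum_{r=1}^Mv_r=1-\sum_{r=1}^Mp_r^2 .
\]
The set of all distributions of the sample that satisfy these assumptions is denoted
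by $\mathcal P(\bp,\gamma)$. It contains the Dirichlet-multinomial (Mosimann, 1962),
random-clumped (Morel and Nagaraj, 1993) and $n$-inflated (Altham, 1976; Cohen, 1976)
models.

For a common cluster size $n$, with $\widehat p_r=N^{-1}\sum_\ell Z_r^{(\ell)}$, the
estimator of Brier (1980) is
\begin{equation}
\widetilde\rho^{\,2}=\frac1{n-1}\left(\frac{X^2}{(N-1)(M-1)}-1\right),\qquad
X^2=n\sum_{\ell=1}^N\sum_{r=1}^M\frac{(Z_r^{(\ell)}-\widehat p_r)^2}{\widehat p_r}.
\label{brier}
\end{equation}
Alonso-Revenga, Mart\'{\i}n and Pardo (2017, Theorem 3.2 of the arXiv version) proved
that it is consistent under (\ref{mom}) alone, as $N\to\infty$ with $n$, $M$ and $\bp$
fixed. They extended the result to a fixed number of distinct sizes, each shared by
many clusters, and to sizes that all tend to infinity. They also introduced
semiparametric versions based on log-linear models. They proved no rate of convergence
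for these estimators, and they left their standard errors for future work.

Several other lines of work are related. Analysis of variance estimators are due to
Landis and Koch (1977), Weir and Cockerham (1984) and Weir and Hill (2002). It has
long been understood that good weights for the clusters (Kleinman, 1973) and for the
categories (Robertson and Hill, 1984) depend on the unknown correlation. Afroz, Parry
and Fletcher (2020) corrected the Pearson estimator of a common dispersion factor for
sparse tables. Optimality results are available for neighbouring problems in which the
units of a cluster are conditionally independent. Cai, Ke and Turner (2023) found the
detection boundary for heterogeneity among high-dimensional multinomials, Kania,
Wasserman and Balakrishnan (2025) studied minimax homogeneity tests for binomial
mixtures, and Lee and Kennedy (2026) obtained minimax rates for a smooth binomial
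mixing density with unequal numbers of trials. Rates that depend on the individual
probability vector are familiar in multinomial goodness-of-fit testing; see Valiant
and Valiant (2017) and Balakrishnan and Wasserman (2019). As far as we know, the
optimal error for estimating $\rho^2$ under (\ref{mom}) has not been determined.

We replace the consistency theorem by matching finite-sample upper and lower bounds,
with no condition on $N$, $M$, $\bp$, $\gamma$ or the sizes. In particular, uniformly
consistent estimation is possible if and only if $Nh\to\infty$.

Section \ref{sec2} defines the new estimator. Section \ref{sec3} states the main
theorem and gives the confidence interval. Section \ref{sec4} evaluates the rate in
examples and compares it with the errors of the earlier estimators. Section \ref{sec5}
contains some final remarks, and the proofs are collected in the Appendix.

\section{Weighted estimator of $\rho^2$ for unequal cluster sizes\label{sec2}}

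Take two different clusters with sizes $n,n'$ and vectors of proportions $Z,Z'$. For
the $r$-th category, the disagreement between and within these clusters is measured by
\begin{equation}
B_r=\frac{Z_r(1-Z'_r)+Z'_r(1-Z_r)}2,\qquad
D_r=\frac{nZ_r(1-Z_r)}{2(n-1)}+\frac{n'Z'_r(1-Z'_r)}{2(n'-1)}. \label{BD}
\end{equation}
Model (\ref{mom}) leaves the covariances of these statistics unspecified. Even so, any
weighted sum satisfies a variance bound with no cross terms.

\begin{lemma}\label{Lvar}
Let $2\leq\nu\leq\min(n,n')$ and $\xi_r=(1-\gamma)B_r-D_r$. Then $\sum_rB_r\leq1$,
$\sum_rD_r\leq1$, $\E[B_r]=v_r$ and $\E[\xi_r]=0$. For all real $w_1,\dots,w_M$,
\[
\E\Big[\Big(\sum_{r=1}^Mw_r\xi_r\Big)^2\Big]\leq
16(1-\gamma)\sum_{r=1}^Mw_r^2v_r\{\gamma+\min(p_r,1/\nu)\}.
\]
\end{lemma}

\begin{proof}
See Section \ref{A1} of the Appendix.
\end{proof}

We therefore estimate $1-\gamma$ by a ratio of within-cluster to between-cluster
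disagreements, as in Hudson, Slatkin and Maddison (1992), but with weights of the form
$1/\{t+\min(p_r,1/\nu)\}$. The number $t$ has to follow $\gamma$ without becoming too
small. It plays the role of the truncation in the chi-square test of Balakrishnan and
Wasserman (2019). Both $p_r$ and $t$ are obtained from separate parts of the data.

Let $N\geq7$, $L=\lfloor N/7\rfloor$ and $\nu_j=n_{7j}$ for $j=1,\dots,L$. Subsample
$0$ consists of the clusters $7j$. For $i=1,2,3$, subsample $i$ consists of the pairs
of clusters $(7j-2i,\,7j-2i+1)$, whose sizes are at least $\nu_j$. Denote the
statistics (\ref{BD}) of this pair by $B_{ijr}$ and $D_{ijr}$. For $t>0$ put
\[
\widetilde p_r=\frac1L\Big(1+\sum_{j=1}^LZ_r^{(7j)}\Big),\qquad
w_{jr}(t)=\frac1{t+\min(\widetilde p_r,1/\nu_j)},
\]
\[
\beta_{ij}(t)=\sum_{r=1}^Mw_{jr}(t)B_{ijr},\qquad
\delta_{ij}(t)=\sum_{r=1}^Mw_{jr}(t)D_{ijr},\qquad
S_i(t)=\sum_{j=1}^L\beta_{ij}(t),
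\]
and
\[
\widehat\gamma_i(t)=\max\Big\{0,\;1-\frac{1}{S_i(t)}\sum_{j=1}^L\delta_{ij}(t)\Big\},
\]
with $\widehat\gamma_i(t)=0$ if $S_i(t)=0$.

\begin{definition}[Adaptive estimators of $\rho^2$ and $\vartheta_n$]\label{Def}
Let $\widehat\tau$ be the positive solution of $t^2S_1(t)+t=1$, and let
$\widehat t=\widehat\tau+\widehat\gamma_2(\widehat\tau)$. The estimators are
\[
\widehat\gamma=\widehat\gamma_3(\widehat t\,),\qquad
\widehat\vartheta_n=1+(n-1)\widehat\gamma .
\]
If $N<7$, we set $\widehat\gamma=0$.
\end{definition}

Since $tS_1(t)$ is continuous and nondecreasing, $\widehat\tau$ exists, is unique and
lies in $(0,1]$. Unobserved categories contribute nothing to the sums, so $M$ need not
be known.

\section{Optimal rate for $\rho^2$ and $\vartheta_n$\label{sec3}}

\subsection{Notation and basic properties}

The difficulty of the problem is described by the function
\begin{equation}
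J(t)=\sum_{\ell=1}^N\sum_{r=1}^M\frac{p_r(1-p_r)}{t+\min(p_r,1/n_\ell)},\qquad t>0.
\label{J}
\end{equation}
It is continuous and decreasing, $tJ(t)$ is increasing, and
\begin{equation}
\frac{Nh}{t+1/2}\leq J(t)\leq\frac{Nh}t. \label{Jb}
\end{equation}
Hence there is a unique $\tau>0$ such that $\tau^2J(\tau)=1$.

\begin{definition}
The rate at $(\bp,\gamma)$ is
\begin{equation}
R(\bp,\gamma)=\min\left\{1,\ \sqrt{\frac{1-\gamma}{J(\gamma+\tau)}}+\frac1{Nh}\right\}.
\label{R}
\end{equation}
The local model $\mathcal L(\bp,\gamma)$ is the union of the sets
$\mathcal P(\bp,\gamma')$ over all $\gamma'\in[0,1]$ with
$|\gamma'-\gamma|\leq R(\bp,\gamma)$. The intracluster correlation coefficient of a
distribution $P$ is denoted by $\gamma(P)$.
\end{definition}

\subsection{Upper and lower bounds}

\begin{theorem}\label{Main}
There are absolute constants $c,C>0$, and constants $C_q$ depending only on $q$, such
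that the following statements hold for all $N$, $M$, $n_1,\dots,n_N$, $\bp$ and
$\gamma\in[0,1]$.
\begin{enumerate}
\item[i)] For every $q\geq1$ and every $P\in\mathcal P(\bp,\gamma)$,
\[
\big(\E_P|\widehat\gamma-\gamma|^q\big)^{1/q}\leq C_q\,R(\bp,\gamma).
\]
\item[ii)] With the infimum taken over all estimators $T$, which may depend on $\bp$
and on the centre $\gamma$,
\begin{align*}
cR^2(\bp,\gamma)&\leq\inf_T\sup_{P\in\mathcal L(\bp,\gamma)}\E_P[(T-\gamma(P))^2]\\
&\leq\sup_{P\in\mathcal L(\bp,\gamma)}\E_P[(\widehat\gamma-\gamma(P))^2]
\leq CR^2(\bp,\gamma).
\end{align*}
\end{enumerate}
The same statements hold for $\vartheta_n$ and $\widehat\vartheta_n$, with the error
bounds $(n-1)R(\bp,\gamma)$.
\end{theorem}

\begin{proof}
See Sections \ref{A2}--\ref{A5} of the Appendix.
\end{proof}

The lower bound modifies the $n$-inflated model. Its multinomial component is replaced
by pairwise independent labels which all coincide with unusually high probability,
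for every category at once (Lemma \ref{Lpair}).

\begin{corollary}\label{Cor}
For every $\bp$ and all cluster sizes,
\[
\inf_T\ \sup_{\gamma\in[0,1]}\ \sup_{P\in\mathcal P(\bp,\gamma)}\E_P[(T-\gamma)^2]
\asymp\min\Big\{1,\frac1{Nh}\Big\},
\]
where $\asymp$ denotes equality up to absolute constant factors. If $M$, $\bp$ and the
sizes vary with $N$ in any manner, an estimator that is consistent uniformly in
$\gamma$ and $P$ exists if and only if $Nh\to\infty$. In that case $\widehat\gamma$ is
such an estimator.
\end{corollary}

\begin{proof}
See the end of Section \ref{A5} of the Appendix.
\end{proof}

\begin{remark}
The lower bound allows $\bp$ to be known, whereas $\widehat\gamma$ does not use it.
Thus a correct log-linear model for $\bp$ can reduce the local minimax error by at most
a constant factor. The same is true of additional clusters of size one, because their
distribution is determined by $\bp$. The assumption $n_\ell\geq2$ is therefore no
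restriction.
\end{remark}

\subsection{Confidence intervals}

For $\alpha\in(0,1)$, let $x=\log(3/\alpha)$ and
\[
\widehat Q=\sum_{j=1}^L\big\{(1-\widehat\gamma)\beta_{3j}(\widehat t\,)
-\delta_{3j}(\widehat t\,)\big\}^2,\qquad
H_\alpha=\min\left\{1,\frac{(8x\widehat Q)^{1/2}+7x/\widehat t}{S_3(\widehat t\,)}\right\}.
\]
We set $H_\alpha=1$ if $N<7$ or $S_3(\widehat t\,)=0$. The ratio
$\widehat Q^{1/2}/S_3(\widehat t\,)$ has the form of a sandwich standard error. The
additional term is of the empirical Bernstein type (Maurer and Pontil, 2009).

\begin{theorem}\label{CI}
There are absolute constants $c,C>0$ such that, for all $N$, $M$, $n_1,\dots,n_N$,
$\bp$ and $\gamma$:
\begin{enumerate}
\item[i)] For every $P\in\mathcal P(\bp,\gamma)$,
\[
P(|\widehat\gamma-\gamma|\leq H_\alpha)\geq1-\alpha,\qquad
\E_P[H_\alpha]\leq C\log(3/\alpha)\,R(\bp,\gamma).
\]
\item[ii)] Any interval with coverage at least $3/4$ throughout
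$\mathcal L(\bp,\gamma)$ has expected length at least $cR(\bp,\gamma)$ under some
$P\in\mathcal L(\bp,\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{A6} of the Appendix.
\end{proof}

\section{Examples\label{sec4}}

\subsection{Equiprobable categories}

Let $p_r=1/M$, $n_\ell=n$ and $K=\max(M,n)$. Then $J(t)=Nh/(t+1/K)$ with
$1/2\leq h<1$, and $\tau\asymp N^{-1}+(NK)^{-1/2}$. Therefore
\[
R^2(\bp,\gamma)\asymp\frac{1-\gamma}N\left(\gamma+\frac1{\max(M,n)}\right)+\frac1{N^2}.
\]
For weak correlation, many categories help as much as large clusters. Enlarging the
clusters beyond $1/\gamma$ does not change the order of the error.

\subsection{Comparison with the Brier and the Weir and Hill estimators}

Let all clusters have size two. Then (\ref{mom}) determines the distribution: taken in
random order, the two responses equal $(r,s)$ with probability
$\gamma p_rI(r=s)+(1-\gamma)p_rp_s$. For equal sizes, the improved nonparametric
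estimator of Alonso-Revenga et al.\ (2017, Case 1) coincides with (\ref{brier}), and so
does its semiparametric version under the saturated model. The Weir and Hill estimator is
\[
\overline\rho^{\,2}=\frac{MSP-MSG}{MSP+MSG},\qquad
MSP=\frac2{N-1}\sum_{\ell=1}^N\sum_{r=1}^M(Z_r^{(\ell)}-\widehat p_r)^2,
\]
where $MSG$ is the proportion of clusters whose two responses differ.

\begin{proposition}\label{Prop}
Let $n_\ell=2$ for all $\ell$, and let $N\to\infty$.
\begin{enumerate}
\item[i)] If $\gamma=1/2$ and $\bp=(\frac{N-1}{2N},\frac{N-1}{2N},\frac1N)^T$, then
$R(\bp,\gamma)=O(N^{-1/2})$. However, $\widetilde\rho^{\,2}=1/4+o_p(1)$ on an event whose
probability tends to $e^{-3/2}$.
\item[ii)] If $\gamma=0$, $M=N+2$ and
$\bp=(\frac14,\frac14,\frac1{2N},\dots,\frac1{2N})^T$, then $R(\bp,\gamma)\leq10/N$.
However, $\liminf\Pr(\overline\rho^{\,2}\geq N^{-1/2})>0$.
\end{enumerate}
\end{proposition}

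\begin{proof}
See Section \ref{A7} of the Appendix.
\end{proof}

Brier's estimator gives rare categories too much weight, and a single one can make it
inconsistent. The Weir and Hill estimator gives them too little, and its error can
exceed that of $\widehat\gamma$ by a factor of order $\sqrt N$.

\section{Concluding remarks\label{sec5}}

Under the two moment assumptions, the function (\ref{J}) determines the order of the
optimal estimation error and of the optimal interval length for the intracluster
correlation coefficient. The optimality is up to constants. These have not been
optimized, and performance in small samples has not been studied numerically. The lower
bounds concern the whole class defined by (\ref{mom}), so a particular family, such as
the Dirichlet-multinomial, may allow a faster rate. Sharp constants and probability
vectors that depend on covariates remain to be investigated.

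\begin{thebibliography}{99}
\bibitem{apf} Afroz, F., Parry, M. and Fletcher, D. (2020). Estimating overdispersion in sparse multinomial data. \emph{Biometrics}, 76, 834--842.
\bibitem{amp} Alonso-Revenga, J. M., Mart\'{\i}n, N. and Pardo, L. (2017). New improved estimators for overdispersion in models with clustered multinomial data and unequal cluster sizes. \emph{Statistics and Computing}, 27, 193--217. arXiv:1504.00397.
\bibitem{al} Altham, P. M. E. (1976). Discrete variable analysis for individuals grouped into families. \emph{Biometrika}, 63, 263--269.
\bibitem{bw} Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Annals of Statistics}, 47, 1893--1927.
\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{br} Brier, S. S. (1980). Analysis of contingency tables under cluster sampling. \emph{Biometrika}, 67, 591--596.
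\bibitem{ckt} Cai, T. T., Ke, Z. T. and Turner, P. (2023). Testing high-dimensional multinomials with applications to text analysis. arXiv:2301.01381.
\bibitem{co} Cohen, J. E. (1976). The distribution of the chi-squared statistic under clustered sampling from contingency tables. \emph{Journal of the American Statistical Association}, 71, 665--670.
\bibitem{ds} Dawson, D. A. and Sankoff, D. (1967). An inequality for probabilities. \emph{Proceedings of the American Mathematical Society}, 18, 504--507.
\bibitem{hsm} Hudson, R. R., Slatkin, M. and Maddison, W. P. (1992). Estimation of levels of gene flow from DNA sequence data. \emph{Genetics}, 132, 583--589.
\bibitem{kwb} Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
\bibitem{kl} Kleinman, J. C. (1973). Proportions with extraneous variance: single and independent samples. \emph{Journal of the American Statistical Association}, 68, 46--54.
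\bibitem{lk} Landis, J. R. and Koch, G. G. (1977). A one-way components of variance model for categorical data. \emph{Biometrics}, 33, 671--679.
\bibitem{lek} Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
\bibitem{mp} Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of the 22nd Conference on Learning Theory}.
\bibitem{mn} Morel, J. G. and Nagaraj, N. K. (1993). A finite mixture distribution for modelling multinomial extra variation. \emph{Biometrika}, 80, 363--371.
\bibitem{mo} Mosimann, J. E. (1962). On the compound multinomial distribution, the multivariate $\beta$-distribution, and correlations among proportions. \emph{Biometrika}, 49, 65--82.
\bibitem{rn} Ramachandra, A. and Natarajan, K. (2020). Tight probability bounds with pairwise independence. arXiv:2006.00516.
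\bibitem{rh} Robertson, A. and Hill, W. G. (1984). Deviations from Hardy--Weinberg proportions: sampling variances and use in estimation of inbreeding coefficients. \emph{Genetics}, 107, 703--718.
\bibitem{ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{vv} Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing}, 46, 429--455.
\bibitem{wc} Weir, B. S. and Cockerham, C. C. (1984). Estimating $F$-statistics for the analysis of population structure. \emph{Evolution}, 38, 1358--1370.
\bibitem{wh} Weir, B. S. and Hill, W. G. (2002). Estimating $F$-statistics. \emph{Annual Review of Genetics}, 36, 721--750.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{Lvar}\label{A1}}

We have $\sum_rB_r=1-\sum_rZ_rZ'_r\leq1$. Put $d_r=nZ_r(1-Z_r)/(n-1)$ and define $d'_r$
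likewise, so that $D_r=(d_r+d'_r)/2$. The sum $\sum_rd_r$ is the proportion of pairs of
distinct units of the cluster whose responses differ. Hence $\sum_rD_r\leq1$.
Independence gives $\E[B_r]=v_r$, and (\ref{mom}) gives
\[
\E[Z_r(1-Z_r)]=v_r-\frac{\vartheta_n}nv_r=\frac{n-1}n(1-\gamma)v_r .
\]
Thus $\E[D_r]=(1-\gamma)v_r$ and $\E[\xi_r]=0$.

Because $nZ_r$ is an integer, $d_r\leq Z_r$, and similarly $d'_r\leq Z'_r$. It follows
that $B_r-D_r\geq-Z_rZ'_r$. We also have
\[
B_r-D_r=\frac12(Z_r-Z'_r)^2-\frac12\Big(\frac{d_r}n+\frac{d'_r}{n'}\Big)\geq-\frac{D_r}\nu .
\]
The negative part of $\xi_r=(B_r-D_r)-\gamma B_r$ therefore satisfies
\[
\xi_r^-\leq\gamma B_r+\min(Z_rZ'_r,D_r/\nu).
\]
Clearly $\xi_r^-\leq D_r$ as well. Let $m_r=\min(p_r,1/\nu)$. If $m_r=p_r$, then
$p_r\leq1/2$ and $p_r^2\leq2v_rm_r$. Otherwise $v_r/\nu=v_rm_r$. Since $\xi_r$ is
centred, in both cases
\[
\E|\xi_r|=2\E[\xi_r^-]\leq2v_r\min(\gamma+2m_r,\,1-\gamma)\leq8(1-\gamma)v_r(\gamma+m_r).
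\]
The last step uses the first entry of the minimum when $\gamma\leq1/2$ and the second
when $\gamma>1/2$. Finally, $\sum_r|\xi_r|\leq2$, so the Cauchy--Schwarz inequality gives
$(\sum_rw_r\xi_r)^2\leq2\sum_rw_r^2|\xi_r|$. Taking expectations proves the lemma.

\subsection{Elementary properties of the rate\label{A2}}

Write $t_*=\gamma+\tau$ and $R=R(\bp,\gamma)$. By (\ref{Jb}), $\tau Nh\geq1$ and
$\tau^2Nh\leq\tau+1/2$. Hence
\begin{equation}
\frac1{Nh}\leq\tau\leq\frac1{Nh}+\frac1{\sqrt{2Nh}}. \label{e1}
\end{equation}
Since $t_*J(t_*)\leq Nh$ and $t_*^2J(t_*)\geq1$,
\begin{equation}
\frac1{Nh}\leq\frac1{t_*J(t_*)}\leq\frac1{\sqrt{J(t_*)}}\leq t_*,\qquad
R\leq\frac2{\sqrt{J(t_*)}}\leq2t_*. \label{e2}
\end{equation}
If $Nh>1$, then $\tau<2$ by (\ref{e1}), and (\ref{Jb}) yields
\begin{equation}
\frac1{J(t_*)}\leq\frac7{2Nh},\qquad \frac1{Nh}\leq R\leq\frac3{\sqrt{Nh}}. \label{e3}
\end{equation}

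We shall also need
\begin{equation}
R(\bp,\gamma')\leq5R\quad\text{whenever }\gamma'\in[0,1]\text{ and }|\gamma'-\gamma|\leq R.
\label{e4}
\end{equation}
This is clear if $R=1$. Otherwise $Nh>1$. By (\ref{e2}), $\gamma'+\tau\leq3t_*$, so
$J(\gamma'+\tau)\geq J(t_*)/3$. Using $1-\gamma'\leq1-\gamma+R$ and (\ref{e3}), we get
\[
R(\bp,\gamma')\leq\sqrt3\,R+\sqrt{3R/J(t_*)}\leq\big(\sqrt3+\sqrt{21/2}\big)R\leq5R .
\]

\subsection{Proof of Theorem \ref{Main} i)\label{A3}}

If $\tau>1/12$, then $Nh\leq\tau^{-1}+\tau^{-2}/2\leq84$ and $R\geq1/84$. The claim is
then trivial, since $|\widehat\gamma-\gamma|\leq1$. The same is true if $R=1$. We thus
assume that $\tau\leq1/12$ and $R<1$. By (\ref{e1}), $N\geq12$ and
$1/L\leq13/N\leq13\tau$.

For random variables $U\geq0$ and $V>0$, write $U\preceq V$ if, for every $q\geq1$,
$\E[(U/V)^q]$ is bounded by a constant depending only on $q$. Write $U\approx V$ if
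$U\preceq V$ and $V\preceq U$. By the inequalities of H\"older and Minkowski, $\preceq$
is transitive and is preserved by sums and products of two terms and by square roots.

\medskip\noindent\emph{Step 1: concentration inequalities.}
Let $\Xi$ be a sum of independent centred variables, each bounded in absolute value by
$b$, and let $\sigma^2=\mathrm{Var}[\Xi]$. Bernstein's inequality (Boucheron et al.,
2013, Theorem 2.10) states that
\begin{equation}
\Pr\big(|\Xi|>\sigma\sqrt{2x}+bx/3\big)\leq2e^{-x},\qquad x>0. \label{c1}
\end{equation}
Let $U$ be a sum of independent variables with values in $[0,b]$, and let $\mu=\E[U]$.
Chernoff's method, with $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, gives
\begin{equation}
\Pr\big(U<\mu-\sqrt{2b\mu x}\big)\leq e^{-x}. \label{c2}
\end{equation}
In particular $\Pr(U<\mu/2)\leq e^{-\mu/(8b)}$, so that
\[
\E\Big[\Big(\frac{\mu+b}{U+b}\Big)^q\Big]\leq2^q+(1+\mu/b)^qe^{-\mu/(8b)}.
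\]
Moreover, $e^y\leq1+2y$ on $[0,1]$ gives $\E[\exp\{U/(\mu+b)\}]\leq e^2$. Consequently
\begin{equation}
|\Xi|\preceq\sigma+b,\qquad U+b\approx\mu+b. \label{c3}
\end{equation}
The constants depend only on $q$, so these relations can also be applied conditionally.

\medskip\noindent\emph{Step 2: the estimated weights.}
Fix a nonrandom $s\geq\tau$. Let
\[
m_{jr}=\min(p_r,1/\nu_j),\qquad w^0_{jr}=\frac1{s+m_{jr}},\qquad
J_0=\sum_{j,r}w^0_{jr}v_r .
\]
The first six clusters contribute at most $6/s$ to $J(s)$. Each of the remaining ones
has an index in $\{7j,\dots,7j+6\}$ for some $j\leq L$, and hence size at most $\nu_j$.
Thus $J_0\leq J(s)\leq6/s+7J_0$. Since $sJ(s)\geq\tau J(\tau)=1/\tau\geq12$,
\begin{equation}
1/s\leq J(s)/12,\qquad J(s)/14\leq J_0\leq J(s). \label{J0}
\end{equation}

Let $\Lambda_r$ be the larger of $\widetilde p_r/(p_r+1/L)$ and its reciprocal. By
(\ref{c3}) with $U=\sum_jZ_r^{(7j)}$ and $b=1$, we have $\Lambda_r\preceq1$. As
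$1/L\leq13s$,
\[
\frac1{14\Lambda_r}\leq\frac{w_{jr}(s)}{w^0_{jr}}\leq\Lambda_r .
\]
Define
\[
\mu(t)=\sum_{j,r}w_{jr}(t)v_r,\qquad V(t)=\sum_{j,r}w_{jr}^2(t)v_r(\gamma+m_{jr}).
\]
The nonrandom numbers $a_{jr}=w^0_{jr}v_r/J_0$ sum to one, and
\begin{gather*}
\frac{\mu(s)}{J_0}\leq\sum_{j,r}a_{jr}\Lambda_r,\qquad
\frac{J_0}{\mu(s)}\leq14\sum_{j,r}a_{jr}\Lambda_r,\\
\frac{V(s)}{J_0}\leq\Big(1+\frac\gamma s\Big)\sum_{j,r}a_{jr}\Lambda_r^2 .
\end{gather*}
The second bound follows from Jensen's inequality. Minkowski's inequality and
(\ref{J0}) now give $\mu(s)\approx J(s)$ and $V(s)\preceq(1+\gamma/s)J(s)$. Every ratio
$w_{jr}(t)/w_{jr}(s)$ lies between $1$ and $s/t$. Hence, for any random $t\approx s$,
\begin{equation}
\mu(t)\approx J(s),\qquad V(t)\preceq(1+\gamma/s)J(s). \label{muV}
\end{equation}

\medskip\noindent\emph{Step 3: one subsample.}
Let $\mathcal G_i$ be the $\sigma$-field generated by subsamples $0,\dots,i-1$. Let $t$
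be $\mathcal G_i$-measurable with $t\approx s$, and put
\[
b=1/t,\qquad\zeta_j=(1-\gamma)\beta_{ij}(t)-\delta_{ij}(t),\qquad
\Xi=\sum_j\zeta_j,\qquad\sigma^2=\sum_j\E[\zeta_j^2\mid\mathcal G_i].
\]
Given $\mathcal G_i$, the weights are fixed and the $L$ pairs of clusters are
independent. By Lemma \ref{Lvar}, $\beta_{ij}(t)$ and $\delta_{ij}(t)$ lie in $[0,b]$, so
$|\zeta_j|\leq b$. The same lemma gives
\[
\E[\zeta_j\mid\mathcal G_i]=0,\qquad\E[S_i(t)\mid\mathcal G_i]=\mu(t),\qquad
\sigma^2\leq16(1-\gamma)V(t).
\]
Set
\[
\varepsilon(s)=\sqrt{\frac{(1-\gamma)(1+\gamma/s)}{J(s)}}+\frac1{sJ(s)} .
\]
From (\ref{c3}), (\ref{J0}) and (\ref{muV}) we obtain
\begin{equation}
S_i(t)+b\approx J(s),\qquad|\Xi|\preceq\sigma+b\preceq J(s)\varepsilon(s). \label{s1}
\end{equation}
The error $\Delta=|\widehat\gamma_i(t)-\gamma|$ satisfies $\Delta\leq1$ and
$\Delta S_i(t)\leq|\Xi|$. Therefore
\begin{equation}
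|\widehat\gamma_i(t)-\gamma|\leq\frac{|\Xi|+b}{S_i(t)+b}\preceq\varepsilon(s). \label{s2}
\end{equation}

\medskip\noindent\emph{Step 4: the three stages.}
Let $f(t)=t^2S_1(t)+t$. By (\ref{s1}) with $i=1$ and $t=s=\tau$, we have
$f(\tau)\approx\tau^2J(\tau)=1$. Since $f(t)/t$ is nondecreasing and
$f(\widehat\tau)=1$,
\[
\max(\widehat\tau/\tau,\tau/\widehat\tau)\leq\max\{f(\tau),1/f(\tau)\}.
\]
Thus $\widehat\tau\approx\tau$.

Next apply (\ref{s2}) with $i=2$, $t=\widehat\tau$ and $s=\tau$. As
$\varepsilon(\tau)\leq2\sqrt{\tau t_*}$, there is a random variable $A\preceq1$ with
\[
|\widehat\gamma_2(\widehat\tau)-\gamma|=A\sqrt{\tau t_*}\leq\frac{t_*}2+\frac{A^2\tau}2 .
\]
It follows that $\widehat t\leq\widehat\tau+\gamma+At_*\preceq t_*$ and that
$t_*\leq2\widehat\gamma_2(\widehat\tau)+(2+A^2)\tau\preceq\widehat t$. Thus
$\widehat t\approx t_*$.

Finally, (\ref{s2}) with $i=3$, $t=\widehat t$ and $s=t_*$ gives
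$|\widehat\gamma-\gamma|\preceq\varepsilon(t_*)$. The first term of $\varepsilon(t_*)$ is
at most $\{2(1-\gamma)/J(t_*)\}^{1/2}$. If $\gamma\leq1/2$, the second term has the same
bound, by (\ref{e2}). If $\gamma>1/2$, it is at most $2/(Nh)$, by (\ref{Jb}). Hence
\begin{equation}
\varepsilon(t_*)\leq3R, \label{epsR}
\end{equation}
which completes the proof.

\subsection{Least favourable distributions\label{A4}}

\begin{lemma}\label{Lpair}
For every $k\geq2$ and every $\bp$, there are pairwise independent labels
$X_1,\dots,X_k$, each with distribution $\bp$, such that the probabilities
$g_r=\Pr(X_1=\dots=X_k=r)$ satisfy
\[
g_r\geq\frac{p_r\min(p_r,1/k)}{36}\ \text{ for all }r,\qquad
g_r\geq\frac1{8\{1+k(1-p_r)\}}\ \text{ if }p_r>\frac12 .
\]
\end{lemma}

\begin{proof}
A mixture of pairwise independent laws with the same marginals is pairwise independent,
and at most one $p_r$ exceeds $1/2$. It is therefore enough to give two constructions,
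each of which attains twice one of the bounds.

\emph{First construction.} Divide $[0,1]$ into consecutive intervals $I_r$ of lengths
$p_r$, and also into $k$ consecutive bins $A_u$ of length $1/k$. The probability vectors
$\pi^u$ with entries $\pi^u_r=k|I_r\cap A_u|$ have average $\bp$. Put
\[
y^u_r=\pi^u_r-(\pi^u_r)^2/2,\qquad y^u_\bullet=\sum_ry^u_r\geq1/2 .
\]
Define a law $K_u$ for $k$ labels as follows. With probability $(\pi^u_r)^2/2$ all labels
equal $r$. With the remaining probability $y^u_\bullet$ they are independent, with cell
probabilities $y^u_r/y^u_\bullet$. Under $K_u$ each label has distribution $\pi^u$, and
any two have joint distribution
\[
\kappa^u_{rs}=\tfrac12(\pi^u_r)^2I(r=s)+y^u_ry^u_s/y^u_\bullet\leq\tfrac52\pi^u_r\pi^u_s .
\]
Hence $\lambda^u_{rs}=(3\pi^u_r\pi^u_s-\kappa^u_{rs})/2$ is a symmetric distribution on
pairs with both marginals equal to $\pi^u$.

Let $d=\lfloor k/2\rfloor/\binom k2\geq1/k$, and use one of the following three schemes.
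\begin{enumerate}
\item[a)] With probability $1/(3k)$, place all $k$ indices in one uniformly chosen bin
$u$, and draw their labels from $K_u$.
\item[b)] With probability $2/(3kd)\leq2/3$, divide the indices uniformly at random into
$\lfloor k/2\rfloor$ pairs and at most one single index. Assign these groups to distinct
bins uniformly at random. Independently across groups, draw the labels of a pair in bin
$u$ from $\lambda^u$, and the label of a single index in bin $u$ from $\pi^u$.
\item[c)] Otherwise, assign the indices to the bins by a uniform random permutation, and
draw the labels independently from the corresponding $\pi^u$.
\end{enumerate}
Two given indices share a bin with probability $1/(3k)+2/(3k)=1/k$. Given this event,
the bin $u$ is uniform and their labels have joint distribution
$\frac13\kappa^u_{rs}+\frac23\lambda^u_{rs}=\pi^u_r\pi^u_s$. Given its complement, their
bins $(u,u')$ are uniform over the $k(k-1)$ pairs with $u\neq u'$, and their labels have
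joint distribution $\pi^u_r\pi^{u'}_s$. The unconditional joint distribution is thus
$k^{-2}\sum_{u,u'}\pi^u_r\pi^{u'}_s=p_rp_s$, as required.

At most $kp_r+2$ bins meet $I_r$ in a set of positive length. By scheme a) and the
Cauchy--Schwarz inequality,
\[
g_r\geq\frac16\sum_u|I_r\cap A_u|^2\geq\frac{p_r^2}{6(kp_r+2)}
\geq\frac{p_r\min(p_r,1/k)}{18}.
\]

\emph{Second construction.} This uses the known extremal law for the inequality of
Dawson and Sankoff (1967); see also Ramachandra and Natarajan (2020). Let
$\epsilon=1-p_r<1/2$, and write $\omega=1+(k-1)\epsilon=a+f$ with
$a=\lfloor\omega\rfloor$. Then $1\leq a\leq k-1$. Let $W$ take the values $a$ and $a+1$
with probabilities $k\epsilon(1-f)/a$ and $k\epsilon f/(a+1)$, and the value $0$
otherwise. Since $k\epsilon\leq\omega-1/2$ and $a(a+1)\geq\omega$, these two
probabilities sum to
\[
\frac{k\epsilon}\omega\Big\{1+\frac{f(1-f)}{a(a+1)}\Big\}
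\leq1-\frac1{2\omega}+\frac1{4\omega}.
\]
So $W$ is well defined, and $\Pr(W=0)\geq1/\{4(1+k\epsilon)\}$. Also
$\E[W]=k\epsilon$ and $\E[W(W-1)]=k(k-1)\epsilon^2$. Choose a uniformly random set of $W$
indices. By these two moment identities, the membership indicators are pairwise
independent with mean $\epsilon$. Give the chosen indices independent labels from $\bp$
conditioned to differ from $r$, and give the others the label $r$. The labels are
pairwise independent with distribution $\bp$, and $g_r=\Pr(W=0)$.
\end{proof}

Below, $\chi^2(F_1,F_0)=\sum_y\{F_1(y)-F_0(y)\}^2/F_0(y)$, with $0/0=0$.

\begin{lemma}\label{Lchi}
Let $n\geq2$ and $0<\gamma_0<\gamma_1\leq1$. There are laws $F_0,F_1$ for the counts of
a cluster of size $n$ that satisfy (\ref{mom}) with parameters $(\bp,\gamma_0)$ and
$(\bp,\gamma_1)$, respectively, and for which
\[
\chi^2(F_1,F_0)\leq528\,\frac{(\gamma_1-\gamma_0)^2}{1-\gamma_0}
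\sum_{r=1}^M\frac{v_r}{\gamma_0+\min(p_r,1/n)} .
\]
\end{lemma}

\begin{proof}
Let $k=\min(n,\lceil2/\gamma_0\rceil)$, so that $2\leq k\leq3/\gamma_0$. Divide the units
into $k$ nonempty groups of sizes $a_i\leq\lceil n/k\rceil$. Give all units of the $i$-th
group the label $X_i$ of Lemma \ref{Lpair}. The resulting law $G$ of the counts has mean
$n\bp$ and covariance matrix $\sum_ia_i^2\bS_{\bp}$. It satisfies (\ref{mom}) with
coefficient
\[
\eta=\sum_i\frac{a_i(a_i-1)}{n(n-1)}\leq\frac{\lceil n/k\rceil-1}{n-1}\leq\frac1k .
\]
If $k=n$, then $\eta=0$. Hence $\eta\leq\gamma_0/2$ in either case.

Let $G^*$ be the law under which all units belong to category $r$ with probability
$p_r$. Its coefficient is $1$. The mixtures
\[
F_i=(1-\theta_i)G+\theta_iG^*,\qquad\theta_i=\frac{\gamma_i-\eta}{1-\eta},\qquad i=0,1,
\]
have the required moments. Moreover, $\theta_0\geq\gamma_0/2$,
$1-\theta_0\geq1-\gamma_0$ and $\theta_1-\theta_0\leq2(\gamma_1-\gamma_0)$. Separating the
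count vectors with a single nonempty cell from the rest gives
\begin{equation}
\frac{\chi^2(F_1,F_0)}{(\theta_1-\theta_0)^2}=\frac{1-\sum_rg_r}{1-\theta_0}
+\sum_r\frac{(p_r-g_r)^2}{(1-\theta_0)g_r+\theta_0p_r}. \label{chi}
\end{equation}

Put $m_r=\min(p_r,1/n)$ and $e_r=v_r/(\gamma_0+m_r)$. As $\gamma_0+m_r\leq4/k$, pairwise
independence gives
\[
0\leq p_r-g_r\leq\sum_{i=2}^k\Pr(X_1=r,X_i\neq r)\leq kv_r\leq4e_r .
\]
The first term on the right of (\ref{chi}) is thus at most $4\sum_re_r/(1-\gamma_0)$.

In the last sum of (\ref{chi}), the $r$-th denominator is at least
$\max(g_r,\gamma_0p_r/2)$. If $p_r\leq1/2$, this is at least $p_r(\gamma_0+m_r)/38$ by
Lemma \ref{Lpair}, and the $r$-th term is at most $38p_r/(\gamma_0+m_r)\leq76e_r$. If
$p_r>1/2$, put $z=k(1-p_r)\leq2kv_r$. Then $p_r-g_r\leq\min(1,z)$, and by Lemma
\ref{Lpair} the term is at most
\[
8(1+z)\min(1,z)^2\leq16z\leq128e_r .
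\]
The right-hand side of (\ref{chi}) is therefore at most $132\sum_re_r/(1-\gamma_0)$,
which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{Main} ii) and Corollary \ref{Cor}\label{A5}}

The upper bound follows from part i) and (\ref{e4}). For the lower bound we use Le Cam's
two-point method (Tsybakov, 2009, Chapter 2). Set
\[
\gamma_0=\begin{cases}\gamma+R/4,&\gamma\leq1/2,\\ \gamma-R/4,&\gamma>1/2,\end{cases}
\qquad\gamma_1=\gamma_0+\frac R{400}.
\]
Then $0<\gamma_0<\gamma_1\leq1$, and both points lie within $R$ of $\gamma$. We claim that
\begin{equation}
R^2J(\gamma_0)\leq64(1-\gamma_0). \label{claim}
\end{equation}

Suppose first that $\gamma\leq1/2$, so that $1-\gamma_0\geq1/4$. If $\gamma\geq\tau$, then
$J(\gamma_0)\leq J(\gamma)\leq2J(t_*)$, and (\ref{e2}) gives $R^2J(\gamma_0)\leq8$. If
$\gamma<\tau$, then $R/4\leq\tau$ by (\ref{e2}), and
\[
R^2J(\gamma_0)\leq16(R/4)^2J(R/4)\leq16\tau^2J(\tau)=16 .
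\]
Suppose now that $\gamma>1/2$, so that $\gamma_0\geq1/4$ and $J(\gamma_0)\leq4Nh$. We have
$NhR^2\leq7(1-\gamma)+2R$. This is immediate if $Nh\leq1$, and it follows from (\ref{R})
and (\ref{e3}) if $Nh>1$. Hence
\[
R^2J(\gamma_0)\leq28(1-\gamma)+8R\leq32(1-\gamma_0),
\]
and (\ref{claim}) is proved.

Apply Lemma \ref{Lchi} to each cluster, and let $P_0,P_1\in\mathcal L(\bp,\gamma)$ be the
product laws. The quantity $1+\chi^2$ is multiplicative over products, so (\ref{claim})
gives
\[
\chi^2(P_1,P_0)\leq\exp\{528\cdot64/400^2\}-1<1/4 .
\]
Consequently
\begin{equation}
\sup_A|P_1(A)-P_0(A)|\leq\tfrac12\sqrt{\chi^2(P_1,P_0)}\leq1/4. \label{TV}
\end{equation}
For any estimator $T$, the events $\{|T-\gamma_i|<R/800\}$, $i=0,1$, are disjoint. By
(\ref{TV}), $P_i(|T-\gamma_i|\geq R/800)\geq3/8$ for at least one $i$. This proves the
lower bound. The statements for $\vartheta_n$ follow because $\vartheta_n$ is an affine
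function of $\gamma$ with slope $n-1$.

For Corollary \ref{Cor}, (\ref{e3}) gives $R(\bp,\gamma)\leq\min\{1,3(Nh)^{-1/2}\}$ for
every $\gamma$. By (\ref{Jb}), $J(1/2+\tau)\leq2Nh$, so that
$R(\bp,1/2)\geq\min\{1,(4Nh)^{-1/2}\}$. The order of the minimax risk now follows from
Theorem \ref{Main}. Any estimator can be truncated to $[0,1]$ without increasing its
error, and uniform consistency is then equivalent to uniform convergence in mean square.
This gives the remaining assertions.

\subsection{Proof of Theorem \ref{CI}\label{A6}}

The coverage statement is trivial if $N<7$. Otherwise we use the notation of Step 3 of
Section \ref{A3} with $i=3$ and $t=\widehat t$. The $\zeta_j$ are conditionally
independent, centred and bounded by $b$, whatever the value of $\tau$. Put
$S=S_3(\widehat t\,)$ and $Q=\sum_j\zeta_j^2$. Apply (\ref{c1}) to $\Xi$ and (\ref{c2}) to
$Q$, whose summands lie in $[0,b^2]$. With probability at least $1-3e^{-x}=1-\alpha$,
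\[
|\Xi|\leq\sigma\sqrt{2x}+bx/3\qquad\text{and}\qquad\sigma^2\leq Q+b\sigma\sqrt{2x}.
\]
On this event $\sigma\leq\sqrt Q+b\sqrt{2x}$, and hence
$\Delta S\leq|\Xi|\leq\sqrt{2xQ}+7bx/3$. The triangle inequality and
$\sum_j\beta_{3j}^2(\widehat t\,)\leq bS$ always give
\begin{equation}
|Q^{1/2}-\widehat Q^{1/2}|\leq\Delta\sqrt{bS}. \label{QQ}
\end{equation}
Since $\sqrt{2xbS}\leq S/2+bx$ and $\Delta\leq1$, on the same event
\[
\Delta S\leq(2x\widehat Q)^{1/2}+\Delta S/2+10bx/3 .
\]
Thus $\Delta\leq H_\alpha$, which proves the coverage statement.

The bound on $\E_P[H_\alpha]$ is trivial if $\tau>1/12$ or $R=1$, as in Section \ref{A3}.
In the remaining case, $x>1$ and $H_\alpha\leq1$ imply
$H_\alpha(S+b)\leq8x(\widehat Q^{1/2}+b)$. By (\ref{c3}), $Q\preceq\sigma^2+b^2$.
Combining (\ref{QQ}) with (\ref{s1}), (\ref{s2}) and (\ref{epsR}), we obtain
\[
\frac{H_\alpha}{8x}\leq\frac{\sqrt Q+b}{S+b}+\Delta\preceq\varepsilon(t_*)\leq3R .
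\]
This proves i).

For ii), take $P_0$ and $P_1$ from Section \ref{A5}. Under $P_0$, the interval contains
$\gamma_0$ with probability at least $3/4$. By (\ref{TV}), it contains $\gamma_1$ with
probability at least $1/2$. It therefore contains both with probability at least $1/4$,
and its expected length is at least $R/1600$.

\subsection{Proof of Proposition \ref{Prop}\label{A7}}

i) Here $h\geq1/2$, so the bound on $R$ follows from (\ref{e3}). For $r=1,2$, Chebyshev's
inequality gives $\widehat p_r\to1/2$ and
$N^{-1}\sum_\ell(Z_r^{(\ell)}-\widehat p_r)^2\to3/16$ in probability. These two categories
together contribute $3/2+o_p(1)$ to $X^2/N$.

For the third category, $\Pr(Y_3^{(\ell)}=1)\sim1/N$ and
$\Pr(Y_3^{(\ell)}=2)\sim1/(2N)$. The probability that it occurs exactly once in the whole
sample therefore tends to $e^{-3/2}$. On that event $\widehat p_3=1/(2N)$ and
$\sum_\ell(Z_3^{(\ell)}-\widehat p_3)^2=(N-1)/(4N)$, so its contribution to $X^2$ is
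$N-1$. Thus $X^2/N=5/2+o_p(1)$, and (\ref{brier}) gives
$\widetilde\rho^{\,2}=1/4+o_p(1)$.

\medskip
ii) The $N$ rare categories alone give $J(t)\geq N/(4t+2/N)$. Hence $\tau\leq5/N$, and by
(\ref{e1}), $R\leq\tau+1/(Nh)\leq10/N$.

Let $\|\cdot\|$ be the Euclidean norm and
$\widehat{\bp}=(\widehat p_1,\dots,\widehat p_M)^T$. Then
\[
MSP=\frac{2N}{N-1}\Big(1-\frac{MSG}2-\|\widehat{\bp}\|^2\Big),
\]
so $MSP+MSG\leq5$ and
\[
\frac{MSP-MSG}2\geq1-MSG-\|\widehat{\bp}\|^2
=\frac1N\sum_{\ell=1}^NU_\ell-\|\widehat{\bp}-\bp\|^2 .
\]
Here $U_\ell=I(X_\ell=X'_\ell)-p_{X_\ell}-p_{X'_\ell}+\|\bp\|^2$, where $X_\ell$ and
$X'_\ell$ are the two responses in the $\ell$-th cluster. These responses are independent
because $\gamma=0$. For each $N$, the $U_\ell$ are independent, identically distributed,
centred and bounded in absolute value by $2$. Since $U_\ell\geq1/2$ when
$X_\ell=X'_\ell=1$, their variance is at least $1/64$. Finally,
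$\E\|\widehat{\bp}-\bp\|^2\leq1/(2N)$. The Lindeberg central limit theorem now gives
$\liminf\Pr(\overline\rho^{\,2}\geq N^{-1/2})>0$.

\end{document}
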